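# How Many Cells Does PUF-Based Tamper Protection Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tamper protection foil derives a key from a Physical Unclonable Function (PUF). An attacker who drills through it destroys some cells and reads the others. Maringer and Hiller modelled this by independent Gaussian cells that are erased independently with probability $p$. They bounded the number of cells needed for a $\lambda$ bit key with leakage $2^{-\lambda}$, and their converse grows like $\lambda/p$.

For their digital attacker we determine this number up to absolute constant factors, over all helper data algorithms. The result covers every signal-to-noise ratio $\rho$, every $p\le 1/2$, failure probabilities up to $1/4$, and every $\lambda$ above a polylogarithmic threshold. For fixed $\rho$ and small $p$, the number is of order $\lambda p^{-\min\{2,\,1+1/\rho\}}$ times an explicit power of $\ln(1/p)$. The key capacity therefore underestimates it by an unbounded factor. The usual zero leakage helper data, with a fixed quantizer and hard decisions, achieve at best the exponent belonging to $\rho/4$.

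For their practical scenario ($p=0.18$, $\rho\approx302$, failure probability $10^{-6}$, $\lambda=128$), we prove that 3 bit quantization with soft decisions needs between 986 and 1162 cells. The previous range was 459 to 1508. No algorithm works with fewer than 853 cells.

## 1 Introduction

PUF-based enclosures protect a device without a battery. In the foil of Immler et al. [IOK+18], a key is derived from a mesh of capacitances, so drilling a hole destroys part of the data that define the key. However, the device must also correct measurement noise, and the attacker can use the same redundancy to compensate for the hole.

Maringer and Hiller [MH25] analyzed this conflict as a wiretap problem. Their key capacity against the digital attacker is proportional to the erasure probability $p$. For a security level of $\lambda$ bit they require a key of length $\lambda$ and leakage $\delta\le2^{-\lambda}$. In their main example, the resulting bounds on the number of cells differ by more than a factor of three. Their converse depends on $\delta$ only through $\varepsilon+\delta$, where $\varepsilon$ is the failure probability. It thus hardly distinguishes $\delta=2^{-128}$ from $\delta=2^{-30}$.

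In this work we show that the small value of $\delta$ changes the order of magnitude. A hole removes a fraction $p$ of the attacker's information. A measurement that is slightly less noisy than usual makes up for this loss, and such a measurement has probability $e^{-O(p^2n)}$ on $n$ cells. The designer can respond by using only cells of large magnitude, whose signs are almost noise free. These cells are rare, and relying on them improves the exponent of $p$ exactly when the signal-to-noise ratio exceeds 0 dB.

### 1.1 Related Works

The bounds of [MH25] build on second-order expansions for key agreement [HTW16] and wiretap channels [YSP19]. Cao [Cao26] has since obtained second-order results for one-way key agreement. These expansions keep $\varepsilon$ and $\delta$ fixed. Exponentially small leakage has been studied for random wiretap codes [BTM17] and for privacy amplification against erasures [Wat12]. Gohari, Günlü and Kramer [GGK20] study when the key capacity against an erasure eavesdropper is positive. We are not aware of earlier matching bounds on the number of cells.

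Our attack feeds guessed data to the legitimate decoder. This idea underlies fuzzy min-entropy [FRS16], and impostors without any measurement were analyzed in [WI12]. We evaluate the attack by a standard change of measure.

Our construction combines reliability information as helper data [MTV09], channel prefixing [CK78], and code offsets followed by hashing [DORS08]. Section 6 adapts the hypothesis testing converse of [TW15] and the linear coset codes of [OW84].

### 1.2 Main Results

In the model of Section 2 we obtain:

- A converse for all helper data algorithms, based on an attack that runs the decoder once (Theorem 1)
- A one bit scheme that matches this converse up to an absolute constant once $\lambda$ exceeds a polylogarithmic threshold (Theorems 2 and 3)
- The exact order of the number of cells for small holes, including logarithmic factors, also for random holes of fixed size (Corollaries 1 and 2)
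- A proof that quantile helper data with a fixed quantizer and hard decisions are polynomially suboptimal for small holes when $\rho>1$ (Theorem 4)
- Non-asymptotic bounds for the practical scenario of [MH25], which differ by about 5% for 2 bit quantization with soft decisions (Corollary 3)

### 1.3 Outline

Section 2 fixes the model. Sections 3 and 4 prove the converse and achievability bounds, and Section 5 combines them. Section 6 treats the practical parameters. Section 7 lists open problems.

## 2 Preliminaries

### 2.1 Notation

We write $d$ for the variational distance, $D$ for the Kullback-Leibler divergence in nats, and $\chi^2(\nu\|V)=\int(\mathrm d\nu/\mathrm dV)^2\,\mathrm dV-1$. The standard normal distribution function is $\Phi$, and $Q=1-\Phi$.

The notation $a\lesssim b$ means $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ means $a\lesssim b\lesssim a$. In particular,

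$$Q(x)\asymp e^{-x^2/2}/(1+x)\qquad\text{for }x\ge0. \tag{1}$$

Throughout, $0<p\le1/2$ and $0<\varepsilon\le1/4$. We use two known tools.

*Bernstein's inequality* [BLM13]. Let $\xi_1,\dots,\xi_m$ be independent and centered, with $|\xi_i|\le\Delta$ and variances at most $\sigma^2$. Then for $u>0$,
$$\Pr\Big(\sum_i\xi_i\ge mu\Big)\le\exp\Big(-\frac{mu^2}{2\sigma^2+2\Delta u/3}\Big).$$

*Leftover hash lemma* [DORS08]. Suppose that $M$ can be guessed from $E$ with probability at most $g$. Let $h$ be drawn independently from a universal hash family with $\lambda$ output bits. Then $(h(M),h,E)$ is within distance $\frac12\sqrt{2^\lambda g}$ of $(U,h,E)$, where $U$ is uniform and independent.

### 2.2 Helper Data Algorithms and Attacker Model

We normalize the noise variance to one and put $\rho=\sigma_P^2/\sigma_N^2$. Enrollment measures independent values $X_i\sim\mathcal N(0,\rho)$ for $i=1,\dots,n$. Reconstruction measures $Y_i=X_i+N_i$ with independent $N_i\sim\mathcal N(0,1)$.

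**Definition 1.** A *helper data algorithm* (HDA) consists of

- a randomized map from $X^n$ to a key $K\in\{0,1\}^\lambda$ and public helper data $F$,
- a front end that computes values $\widetilde S_i=\phi_i(Y_i,F)$, and
- a decoder that computes $\widehat K$ from $(\widetilde S^n,F)$.

All maps are arbitrary. The front end may be a quantizer, or it may pass on $Y_i$ unchanged (*soft decisions*).

The *digital attacker* destroys a set $T$ that contains each cell independently with probability $p$. The attacker observes $E=(F,T,\widetilde S_{T^c})$.

**Definition 2.** An HDA has *security level* $\lambda$ if $\Pr(\widehat K\ne K)\le\varepsilon$ and
$$\delta:=d(P_{KE},P_K^{\rm unif}P_E)\le2^{-\lambda}.$$
The least $n$ for which such an HDA exists is denoted by $n^*$.

At security level $\lambda$, every guess of $K$ from $E$ succeeds with probability at most $2^{1-\lambda}$.

**Remark 1.** Secrecy refers to the enrolled key, as in [MH25, Definition 1]. In [HTW16] it may instead refer to an ideal key that no party holds, which allows $\delta$ to be absorbed into $\varepsilon$. Our constructions also give the maximum secrecy of [MH25]: publishing the sum of $K$ and a chosen message protects every message with the same $\delta$.

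### 2.3 Zero Leakage Helper Data

An input quantizer splits the real line into $q\ge2$ intervals with probabilities $p_0,\dots,p_{q-1}>0$. Let $S$ be the index of the interval containing $X$. The *quantile helper data* [GSVL16] used in [MH25] are
$$W=\Big(\Phi(X/\sqrt\rho)-\sum_{s<S}p_s\Big)\Big/p_S .$$
The variable $W$ is uniform on $(0,1)$ and independent of $S$. Given $W=w$, the value $X$ is one of $q$ *sibling points* $x_0(w)<\dots<x_{q-1}(w)$.

The *hard decision* front end [SAS17] outputs the most probable $s$ given $(Y,W)$. It prefers $s'$ to $s<s'$ if

$$Y>\frac{x_s+x_{s'}}2+\frac{\ln(p_s/p_{s'})}{x_{s'}-x_s}. \tag{2}$$

## 3 A Converse Bound from Filling the Hole

### 3.1 The Attack

We state the attack in a form that also covers restricted front ends. Let $R_i$ be obtained from $X_i$ through a memoryless channel with output distributions $V_x$, and let $\widetilde S_i$ be a function of $(R_i,F)$. Let $w$ be a function such that $F$ contains all values $w(X_i)$. Every HDA has this form with $R_i=Y_i$ and constant $w$.

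**Theorem 1.** *For arbitrary distributions $\nu_w$ on the output alphabet, put*
$$\Gamma=\mathbb E\,D\big(V_X\,\big\|\,(1-p)V_X+p\,\nu_{w(X)}\big).$$
*With one run of the decoder, the digital attacker finds $K$ with a probability $a'$ that satisfies*

$$\ln(1/a')\le\tfrac43(n\Gamma+\ln2). \tag{3}$$

*Hence a security level $\lambda\ge4$ requires $n\ge\lambda\ln2/(4\Gamma)$.*

*Proof.* For each $i\in T$, the attacker draws a substitute for $R_i$ from $\nu_{w(X_i)}$ and applies the front end to it. The attacker then runs the decoder on these values and the observed ones.

Given $(X^n,K,F)$, the effective front end inputs are independent with distributions $(1-p)V_{X_i}+p\nu_{w(X_i)}$. The divergence between the legitimate experiment and the attack is therefore $n\Gamma$.

Let $a\ge3/4$ be the legitimate success probability. Data processing gives
$$n\Gamma\ge a\ln\frac a{a'}+(1-a)\ln\frac{1-a}{1-a'}\ge a\ln\frac1{a'}-\ln2,$$
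which proves (3). If $a'\le2^{1-\lambda}$ and $\lambda\ge4$, then $n\Gamma\ge(\frac34(\lambda-1)-1)\ln2\ge\frac\lambda4\ln2$. ∎

Since the attack is efficient, computational assumptions do not circumvent this bound. To evaluate it we use

$$D\big(V\|(1-p)V+p\nu\big)\le\min\{2p,\ p^2\chi^2(\nu\|V)\}. \tag{4}$$

The first bound holds because the divergence is at most $-\ln(1-p)$. For the second, put $u=p(\mathrm d\nu/\mathrm dV-1)\ge-1/2$ and integrate $-\ln(1+u)\le-u+u^2$ with respect to $V$.

### 3.2 Evaluation for Gaussian Cells

The quantity that governs the number of cells is

$$G=G(p,\rho)=\mathbb E\,\psi\big(Q(|X|)\big),\qquad\text{where }\ \psi(\eta)=\frac{p^2(1-2\eta)^2}{p+\eta}. \tag{5}$$

Here $Q(|X|)$ is the probability that noise flips the sign of the cell. The function $\psi$ decreases from $p$ to $0$ on $[0,1/2]$. We abbreviate
$$\tau=\max\{1,Q^{-1}(p)\},\qquad\kappa=1/\rho-1 .$$

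**Lemma 1.** *If $\rho\le1/4$, then $G\asymp p^2\rho\asymp\psi(Q(\sqrt\rho))$. If $\rho>1/4$, then*

$$G\asymp\frac{p^2}{\sqrt\rho}\int_{1/2}^\tau x\,e^{-\kappa x^2/2}\,\mathrm dx+p\Pr(|X|>\tau). \tag{6}$$

*Proof.* We have $\psi(Q(x))\gtrsim p^2x^2$ for $0\le x\le1$. By (1), we also have $\psi(Q(x))\lesssim p^2x^2(1+x)e^{x^2/2}$ for all $x\ge0$. For $\rho\le1/4$ and a standard normal $Z$, this gives
$$p^2\rho\lesssim2Q(1)\,\psi(Q(\sqrt\rho))\le G\lesssim p^2\rho\,\mathbb E\big[Z^2(1+|Z|)e^{Z^2/8}\big]\lesssim p^2\rho .$$

Let $\rho>1/4$. Then $\Pr(|X|\ge1/2)\ge2Q(1)$. Since $\psi(Q(x))$ increases in $x$, omitting the range $|X|<1/2$ changes $G$ by at most a constant factor. On the remaining range, $1-2Q(x)\asymp1$.

For $1/2\le x\le\tau$ we have $Q(x)\ge\min\{Q(1),p\}\gtrsim p$, so $\psi(Q(x))\asymp p^2xe^{x^2/2}$ by (1). For $x>\tau$ we have $Q(x)\le p$, so $\psi(Q(x))\asymp p$. Integration gives (6). ∎

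**Lemma 2.** *Let $V_x=\mathcal N(x,1)$. There is a $v\in(0,1]$ such that $\nu=\mathcal N(0,v)$ gives $\Gamma\lesssim G$.*

*Proof.* A Gaussian integral yields

$$1+\chi^2(\nu\|V_x)=\frac{e^{x^2/(2-v)}}{\sqrt{v(2-v)}}\le v^{-1/2}e^{(1+v)x^2/2}. \tag{7}$$

*Case 1: $\rho\le1/4$.* Take $v=1$. By (4) and (7), $\Gamma\le p^2((1-2\rho)^{-1/2}-1)\le2p^2\rho\lesssim G$.

*Case 2: $\rho>1/4$ and $\kappa\le\tau^{-2}$.* Take $v=\tau^{-2}$. Use the second bound in (4) for $|x|\le\tau$ and the first bound otherwise. This gives
$$\Gamma\lesssim\frac{p^2}{\sqrt\rho}\,\tau\int_0^\tau e^{-\kappa x^2/2}\,\mathrm dx+p\Pr(|X|>\tau).$$
On $[0,\tau]$ the integrand is either nondecreasing or confined to $[e^{-1/2},1]$. Hence
$$\tau\int_0^\tau e^{-\kappa x^2/2}\,\mathrm dx\lesssim\int_{\tau/2}^\tau xe^{-\kappa x^2/2}\,\mathrm dx,$$
and (6) proves the claim.

*Case 3: $\rho>1/4$ and $\kappa>\tau^{-2}$.* Now $\rho<1$ and $\kappa<3$. Take $v=\kappa/4$. Then
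$$\Gamma\le p^2v^{-1/2}\,\mathbb Ee^{(1+v)X^2/2}=\frac{p^2}{\sqrt{v\rho(\kappa-v)}}\lesssim\frac{p^2}\kappa .$$
The number $y=\max\{1,\kappa^{-1/2}\}$ satisfies $y\le\tau$ and $\kappa y^2\le3$. Restricting the integral in (6) to $[y/2,y]$ gives $G\gtrsim p^2y^2\ge p^2/\kappa$. ∎

## 4 Achievability with One Bit per Cell

### 4.1 Cells of Equal Reliability

We first construct a code for bits with error probability $\eta$. The encoder deliberately flips exactly one quarter of the code bits. These flips limit what the attacker gains from the absence of a channel error. Because their number is fixed, the attacker cannot hope for unusually few of them.

**Lemma 3.** *Let $0\le\eta<1/2$ and let $m$ be a positive multiple of 4. A receiver observes a word of length $m$ through a binary symmetric channel with crossover probability $\eta$. An attacker observes the received word with independent erasures of probability $p$. Put $\zeta=e^{-m\psi(\eta)/2560}$.*

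*There is a randomized encoding of a uniform message $M$ such that the receiver errs with probability at most $2\zeta$, and the attacker guesses $M$ with probability at most $(m+2)\zeta$.*

*Proof.* Put $b=\frac12-\eta$ and $u=pb^2/8$. Define $\ell(0)=\ln(1+b)$, $\ell(1)=\ln(1-b)$ and
$$I=\tfrac{1+b}2\,\ell(0)+\tfrac{1-b}2\,\ell(1).$$
Pinsker's inequality gives $I\ge b^2/2$, so $pI\ge4u$. Moreover $u\ge\psi(\eta)/32$, so $e^{-mu}\le\zeta$.

We use $L=\lceil e^{m((1-p)I+2u)}\rceil$ messages with codewords $c(1),\dots,c(L)$. The encoder sends $c(M)\oplus B$, where $B$ is uniform among the words of weight $m/4$. Let $Z$ be the sum of $B$ and the channel error. For a set $A$ of positions, write $\ell_A(z)=\sum_{i\in A}\ell(z_i)$.

*Concentration.* Condition on $B$. Then $\ell_{[m]}(Z)$ and $\ell_{T^c}(Z)$ are sums of $m$ independent terms, where an erased position contributes zero. Since $B$ has weight exactly $m/4$, their means are $mI$ and $m(1-p)I$.

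Each term lies in an interval of length $\Delta=\ell(0)-\ell(1)\le2.2b$. It equals $\ell(B_i)$ except with probability at most $p+\eta$. Its variance is therefore at most $\sigma^2=(p+\eta)\Delta^2$, and
$$2\sigma^2+2\Delta u/3\le10(p+\eta)b^2 .$$
Since $u^2/(10(p+\eta)b^2)=\psi(\eta)/2560$, Bernstein's inequality gives

$$\Pr\big(\ell_{[m]}(Z)<m(I-u)\big)\le\zeta,\qquad\Pr\big(\ell_{T^c}(Z)>m((1-p)I+u)\big)\le\zeta. \tag{8}$$

*Reliability.* Draw the codewords independently and uniformly. Given the received word $y$, the receiver looks for a unique $j$ with $\ell_{[m]}(y\oplus c(j))\ge m(I-u)$.

For a uniform word $z$ we have $\mathbb Ee^{\ell_{[m]}(z)}=1$. By Markov's inequality, a wrong codeword passes the test with probability at most $e^{-m(I-u)}$. The average error probability is thus at most
$$\zeta+(L-1)e^{-m(I-u)}\le\zeta+e^{-m(pI-3u)}\le2\zeta .$$
Fix a codebook that meets this bound.

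*Guessing.* The word $B$ is an iid Bernoulli$(1/4)$ word conditioned on its most likely weight. That weight has probability at least $1/(m+1)$. Without the conditioning, $Z$ would be iid Bernoulli$((1-b)/2)$. Hence, for every $A$ and $z$,
$$\Pr(Z_A=z)\le(m+1)\,2^{-|A|}e^{\ell_A(z)}.$$

Fix a guessing rule and $T$, and sum over the $2^{|T^c|}$ possible observations. Each observation leads to one guess, whose prior probability is $1/L$. The probability of a correct guess outside the second event in (8) is therefore at most
$$(m+1)\,e^{m((1-p)I+u)}/L\le(m+1)\zeta .$$
Adding the probability of that event completes the proof. ∎

### 4.2 Cells of Different Reliabilities

Suppose that enrollment derives a public value $W_i$ and a bit $S_i$ from each cell by the same rule, and that the front end outputs a bit $\widetilde S_i$. We call this a *symmetric one bit scheme* if, given $W_i=w$, the bit $S_i$ is uniform and $S_i\oplus\widetilde S_i$ is Bernoulli$(\eta(w))$ and independent of $S_i$. Such helper data have zero leakage.

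**Theorem 2.** *Consider a symmetric one bit scheme and $J$ disjoint classes of helper values. Suppose that class $j$ has probability $\mu_j>0$ and that $\eta(w)\le\eta_j<1/2$ on it. Put*
$$\Psi=\sum_j\mu_j\psi(\eta_j),\qquad A=\lambda+J\ln\frac J{\varepsilon\Psi}.$$
*Then security level $\lambda$ is achievable with $n=\lceil10^6A/\Psi\rceil$ cells.*

*Proof.* Let $\Lambda=\ln(3nJ/\varepsilon)$. Call class $j$ *active* if $n\mu_j\psi(\eta_j)\ge20480\Lambda$. For an active class put $m_j=4\lfloor n\mu_j/8\rfloor$. Then $n\mu_j/4\le m_j\le n\mu_j/2$, and the parameter of Lemma 3 satisfies
$$\zeta_j\le e^{-n\mu_j\psi(\eta_j)/10240}\le e^{-2\Lambda}.$$

*Enrollment.* Publish $W^n$. If some active class has fewer than $m_j$ cells, output an independent uniform key. This event causes no leakage, and we count it as a failure. Otherwise, do the following for each active class.

1. Select its first $m_j$ cells.
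2. Encode an independent uniform message $M_j$ by Lemma 3 with parameter $\eta_j$.
3. Flip the bit belonging to cell $i$ with probability $(\eta_j-\eta(W_i))/(1-2\eta(W_i))$.
4. Publish the sum of this word and the bits $S_i$ as an offset.

The key is a public universal hash of all messages $M_j$.

*Equivalent channel.* Condition on $W^n$. Adding the offset to the bits $\widetilde S_i$ gives the encoded word after a binary symmetric channel with crossover probability exactly $\eta_j$. The offset is uniform and independent of the message and of this channel output, because the $S_i$ are uniform. Each active class is therefore in the setting of Lemma 3. Different classes and the unused cells are independent.

*Reliability.* By the Chernoff bound, an active class is too small with probability at most $e^{-n\mu_j/8}\le e^{-\Lambda}$. The total failure probability is at most $3Je^{-\Lambda}\le\varepsilon$.

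*Secrecy.* Since $m_j+2\le e^\Lambda$, the attacker guesses $M_j$ with probability at most $e^{-n\mu_j\psi(\eta_j)/20480}$. Optimal guessing probabilities multiply over independent classes. Accounting for the inactive classes, all messages are guessed with probability at most
$$g=\exp\big(-n\Psi/20480+J\Lambda\big).$$
We have $n\Psi/20480\ge48A$. Using $J\le A$ and $n\le2\cdot10^6A/\Psi$, we also have
$$J\Lambda\le J\ln(6\cdot10^6)+J\ln\frac AJ+J\ln\frac{J^2}{\varepsilon\Psi}\le16A+A+2A .$$
Thus $g\le e^{-29A}\le2^{-3\lambda}$, and the leftover hash lemma gives $\delta\le2^{-\lambda}$. ∎

The constant $10^6$ is not optimized. Section 6 gives bounds suitable for concrete designs.

## 5 The Number of Cells for the Foil PUF

### 5.1 Arbitrary Helper Data Algorithms

**Theorem 3.** *Let $\rho>0$, $0<p\le1/2$ and $0<\varepsilon\le1/4$, and let $G$ be given by (5). If*

$$\lambda\ge\max\Big\{4,\ \ln\frac1p\cdot\ln\frac1{\varepsilon G}\Big\}, \tag{9}$$

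*then, with absolute constants,*
$$n^*\asymp\lambda/G .$$
*The lower bound needs only $\lambda\ge4$. The upper bound is achieved by publishing $|X_i|$ and measuring only the sign of $Y_i$.*

*Proof.* The lower bound follows from Theorem 1 and Lemma 2.

For the upper bound, let $W_i=|X_i|$, and let $S_i$ and $\widetilde S_i$ be the sign bits of $X_i$ and $Y_i$. This is a symmetric one bit scheme with $\eta(w)=Q(w)$. Put
$$J=1+\lceil\log_2(1/p)\rceil,\qquad\eta_j=2^{1-j}\,Q(\min\{1,\sqrt\rho\}).$$
Class $j<J$ consists of the $w$ with $\eta_{j+1}<Q(w)\le\eta_j$. Class $J$ consists of the $w$ with $Q(w)\le\eta_J$. The classes have total probability at least $2Q(1)$, so $\Psi\gtrsim\psi(\eta_1)$.

We claim that $\Psi\gtrsim G$. For $\rho\le1/4$ this follows from Lemma 1. For $\rho>1/4$ we have $1-2\eta_j\asymp1$ for all $j$, and on class $j$
$$\psi(Q(w))\le\frac{2p^2}{p+\eta_j}\lesssim\psi(\eta_j).$$
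For $j=J$ this uses $\eta_J\le p$. Outside all classes, $\psi(Q(w))\le\psi(\eta_1)\lesssim\Psi$. This proves the claim.

Finally, $J\lesssim\ln(1/p)$ and $J\le2/p\le2/G$. By (9), the quantity $A$ in Theorem 2 satisfies $A\lesssim\lambda$. ∎

**Corollary 1.** *Fix $\rho$, let $p\to0$, and let $\lambda$ satisfy (9). Up to factors that depend only on $\rho$, the ratio $n^*/\lambda$ equals*
$$
\begin{cases}
p^{-2} & \text{if }\rho<1,\\[2pt]
p^{-2}\big/\ln(1/p) & \text{if }\rho=1,\\[2pt]
p^{-1-1/\rho}\,\big(\ln(1/p)\big)^{(1-1/\rho)/2} & \text{if }\rho>1.
\end{cases}
$$

*Proof.* For $\rho\le1/4$, apply Lemma 1. Otherwise we evaluate (6). By (1), $e^{-\tau^2/2}\asymp p\tau$ and $\tau^2\sim2\ln(1/p)$. The second term of (6) thus has order $p^{1+1/\rho}\tau^{1/\rho-1}$.

The first term has order $p^2$ for $\kappa>0$ and $p^2\tau^2$ for $\kappa=0$, and it dominates in both cases. For $\kappa<0$ it has order $p^2(p\tau)^\kappa$, which equals the order of the second term. ∎

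A bound based on the key capacity gives only order $1/p$, so it is too small by an unbounded factor at every $\rho$. The next result shows that this is not caused by the random size of the hole.

**Corollary 2.** *Let $T$ instead be a uniformly random set of exactly $t=\lceil pn\rceil$ cells. For fixed $\rho$, sufficiently small $p$, and $\lambda$ sufficiently large depending on $\rho,p,\varepsilon$, the least number of cells is still of order $\lambda/G$.*

*Proof.* By (5), doubling or halving $p$ changes $G$ by at most a factor of 4. An attacker with a smaller hole can simulate a larger one by discarding random cells.

For achievability, take an HDA of level $\lambda+1$ for independent erasures with probability $p/2$. By Markov's inequality, at most $t$ cells are erased with probability at least $1/2$. Hence the leakage for a random hole of size $t$ is at most $2^{-\lambda}$. Now discard one key bit.

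For the converse, apply the attack of Theorem 1 and Lemma 2 with erasure probability $2p$. Security against holes of size $t$ and the Chernoff bound give
$$a'\le\Pr(|T|<t)+2^{1-\lambda}\le e^{-np/4}+2^{1-\lambda}.$$
Since $\Gamma\lesssim G=o(p)$, inequality (3) gives $a'\ge2^{-4/3}e^{-np/8}$ for small $p$.

Inequality (10) below holds for every fixed hole. It forces $t\to\infty$, and hence $np\to\infty$, as $\lambda\to\infty$. For large $\lambda$ we therefore have $e^{-np/4}\le a'/2$, so $a'\le2^{2-\lambda}$. Now (3) gives $n\gtrsim\lambda/G$. ∎

### 5.2 Quantile Helper Data with Hard Decisions

We next restrict the quantization to that of [MH25]. The code and all further helper data remain arbitrary.

**Theorem 4.** *Fix $\rho$, an input quantizer, and $0\le\theta<\min\{1,4/\rho\}$. There is a $c>0$, depending only on these, with the following property. Every HDA of security level $\lambda\ge4$ that publishes the quantile helper data and uses the hard decision front end satisfies*
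$$n\ge c\,\lambda\,p^{-1-\theta}.$$
*Conversely, the equiprobable one bit quantizer admits such an HDA with $n\lesssim\lambda/G(p,\rho/4)$, provided that (9) holds with $G(p,\rho/4)$.*

*Proof.* We apply Theorem 1 with $R_i=\widetilde S_i$ and fill the hole with a single level $j(w)$. Constants in this part depend on $\rho$ and the quantizer. We treat $w\le1/2$. The case $w>1/2$ follows by reflection.

For $w\le1/2$, the siblings $x_1,\dots,x_{q-1}$ are bounded, and all gaps between siblings are bounded away from zero. By (2), there is a $C>0$ such that the front end outputs $q-1$ for $Y>C$ and outputs $1$ for $x_0/2+C<Y<-C$.

If $x_0\ge-4C-2$, choose $j(w)=q-1$. All siblings are then bounded, so the probability of this output is bounded away from zero for each of them.

Otherwise choose $j(w)=1$. Its decision region contains $(-C-1,-C)$, whose probability is bounded away from zero for $x_1,\dots,x_{q-1}$. The region also contains the unit interval starting at $x_0/2+C$. For $X=x_0$, this interval has probability at least $(2\pi)^{-1/2}e^{-(|x_0|/2+C+1)^2/2}$.

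In all cases, $V_x(j(w))\ge c'e^{-x^2/8-C'|x|}$ for suitable constants $c',C'>0$. By (4),
$$\Gamma\le\mathbb E\min\Big\{2p,\frac{p^2}{V_X(j(W))}\Big\}\le2p^{1+\theta}\,\mathbb E\big[V_X(j(W))^{-\theta}\big].$$
The last expectation is finite because $\theta/8<1/(2\rho)$. Theorem 1 gives the lower bound.

The equiprobable one bit quantizer gives a symmetric one bit scheme with
$$\eta(w)=Q\big((x_1(w)-x_0(w))/2\big)\le Q\big(|x_0(w)|/2\big).$$
The variable $|x_0(W)|/2$ is distributed like the magnitude of an $\mathcal N(0,\rho/4)$ variable. Hence the classes in the proof of Theorem 3 apply with $\rho/4$ in place of $\rho$. ∎

**Remark 2.** The best exponent of $1/p$ in this architecture is $\min\{2,1+4/\rho\}$, which corresponds to a loss of 6 dB. This is consistent with the optimality of quantile helper data in [GSVL16], which concerns the reconstruction of a single symbol. The loss matters for noisy PUFs. At $\rho\approx302$ both exponents are close to one.

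## 6 Achievability and Converse Bounds for Practical Parameters

At high signal-to-noise ratio and moderate $p$, good bounds follow from considering unusually few erasures. Let $\delta_T$ be the variational distance in Definition 2 for a fixed hole $T$. Since $T$ is independent of the PUF and known to the attacker, $\delta=\mathbb E\,\delta_T$.

We call an HDA *$q$-level* if its helper data confine every $X_i$ to at most $q$ known candidates. This includes quantile helper data with any front end and any code.

**Theorem 5.** *For every HDA with failure probability at most $\varepsilon$ and every hole of size $t$,*

$$\delta_T\ge\tfrac12-\varepsilon-\big((1+\rho)^{t/2}\,2^{-\lambda}\big)^{1/2}. \tag{10}$$

*If the HDA is $q$-level, then also*

$$\delta_T\ge1-\varepsilon-q^t2^{-\lambda}. \tag{11}$$

*Proof.* For (11), the attacker adds simulated noise to each of the $q^t$ candidates for $X_T$ and runs the front end and the decoder. The correct candidate reproduces the legitimate experiment. The resulting list contains $K$ with probability at least $1-\varepsilon$. It contains an independent uniform key with probability at most $q^t2^{-\lambda}$.

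For (10), let $f(k|E)$ be the probability that the decoder outputs $k$ when $Y_T$ is replaced by independent $\mathcal N(0,1+\rho)$ samples. The legitimate experiment has density $e^{\imath}$ with respect to this one, where
$$\imath=\gamma+\frac12\sum_{i\in T}\Big(\frac{Y_i^2}{1+\rho}-(Y_i-X_i)^2\Big),\qquad\gamma=\frac t2\ln(1+\rho).$$
In the legitimate experiment, $Y_i/\sqrt{1+\rho}$ and $N_i$ are exchangeable. The sum is thus symmetric, and $\Pr(\imath>\gamma)\le1/2$.

For $L>0$, consider the test $\min\{1,Lf(K|E)\}$. For an independent uniform key its mean is at most $L2^{-\lambda}$. For the true key, we change the measure on the event $\{\widehat K=K,\ \imath\le\gamma\}$ and obtain
$$\mathbb E(1-Lf)_+\le\varepsilon+\frac12+e^\gamma\,\mathbb E\big[f\,(1-Lf)_+\big]\le\varepsilon+\frac12+\frac{e^\gamma}{4L}.$$
Hence $\delta_T\ge\frac12-\varepsilon-e^\gamma/(4L)-L2^{-\lambda}$. Choosing $L=\frac12\sqrt{e^\gamma2^\lambda}$ proves (10). ∎

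**Theorem 6.** *Let $q=2^k$, let $r\ge0$ be an integer, and put*
$$a_j=\frac{\pi\rho j^2}{4q^2},\qquad\beta=\sum_{j=1}^{q-1}\sqrt{2/a_j}\,\exp\Big(-a_j\Big(1+\frac{\pi j^2}{6q^2}\Big)\Big).$$
*There is a $q$-level HDA with soft decisions such that*
$$\Pr(\widehat K\ne K)\le2^{-r-1}\big((1+\beta)^n-1\big),\qquad\delta\le\mathbb E\min\{1,2^{\lambda+r-k|T|}\}.$$
*The bound on $\delta$ holds even if the attacker also learns $X_{T^c}$.*

*Proof.* Use equiprobable quantization with quantile helper data, and write $S^n$ as a vector $\mathbf s$ of $kn$ bits. Publish uniformly random binary matrices $\mathbf A$ and $\mathbf B$ with $r$ and $\lambda$ rows, together with the syndrome $\mathbf{As}$. The key is $\mathbf{Bs}$. The decoder selects the sibling vector closest to $Y^n$ among those with the correct syndrome.

*Secrecy.* Given $T$, $W^n$, $X_{T^c}$ and $Y_{T^c}$, the $k|T|$ destroyed bits are uniform. Restrict the $\lambda+r$ rows of the two matrices to these bits. If they are linearly independent, then $(\mathbf{As},\mathbf{Bs})$ is uniform and nothing leaks. By the union bound, they are dependent with probability at most $2^{\lambda+r-k|T|}$.

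*Reliability.* A wrong sibling vector at distance $\Delta$ from $X^n$ has the correct syndrome with probability $2^{-r}$. It is closer to $Y^n$ than $X^n$ with probability $Q(\Delta/2)\le\frac12e^{-\Delta^2/8}$. The union bound factors over the cells, so it suffices to show that
$$\mathbb E\sum_{s\ne S}e^{-(x_s(W)-X)^2/8}\le\beta .$$

The variable $U=\Phi(X/\sqrt\rho)$ is uniform. If there is a sibling $j$ levels above $X$, it equals $\sqrt\rho\,\Phi^{-1}(U+h)$ with $h=j/q$. For $z=\Phi^{-1}(\frac12+y)$ we have $|z|\ge\sqrt{2\pi}\,|y|$, and therefore
$$(\Phi^{-1})'(\tfrac12+y)=\sqrt{2\pi}\,e^{z^2/2}\ge\sqrt{2\pi}\,(1+\pi y^2).$$

Put $y=U+\frac h2-\frac12$. Integrating this bound shows that the sibling has distance at least $\sqrt{2\pi\rho}\,h\,(1+\pi y^2+\pi h^2/12)$ from $X$. One eighth of the squared distance is thus at least $a_j(1+2\pi y^2+\pi h^2/6)$. We integrate the exponential over $y\in\mathbb R$ and double the result to account for the siblings below $X$. This gives the $j$-th term of $\beta$. ∎

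**Corollary 3.** *Let $p=0.18$, $\varepsilon=10^{-6}$, $\lambda=128$ and $\rho=(2241/129)^2$. In each class of HDAs in Table 1, with soft decisions allowed, the least number of cells lies between the two bold entries.*

**Table 1.** Converse (conv.) and achievability (ach.) bounds on the number of cells. The outer columns are the normal approximations for hard decisions from [MH25, Tables 4 and 8].

| HDAs | conv. [MH25] | conv. | ach. | ach. [MH25] |
|---|---|---|---|---|
| 4-level (2 bit) | 606 | **1192** | **1253** | 1399 |
| 8-level (3 bit) | 459 | **986** | **1162** | 1508 |
| all | – | **853** | **1162** | 1355 |

*Proof.* Write $b_n(t)=\binom nt\,0.18^t\,0.82^{n-t}$, and note that $\ln2^{-128}=-88.7228\ldots$

*Converse.* The right-hand sides of (10) and (11) decrease in $t$. If one of them is at least $c>0$ at $t$, then every HDA in the class with at most $n$ cells has $\delta\ge c\Pr(|T|\le t)\ge c\,b_n(t)$. In each of the following cases, $c\,b_n(t)>2^{-128}$.

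| HDAs | $n$ | $t$ | $c$ | $\ln b_n(t)$ |
|---|---|---|---|---|
| 4-level | 1191 | 63 | 0.749 by (11) | $>-88.37$ |
| 8-level | 985 | 42 | 0.749 by (11) | $>-88.33$ |
| all | 852 | 30 | 0.279 by (10) | $>-87.32$ |

*Achievability for $q=4$.* Here $\beta<8.4\cdot10^{-8}$. Take $n=1253$ and $r=6$. The failure probability is below $8.3\cdot10^{-7}$, and
$$\delta\le\mathbb E\,2^{134-2|T|}=2^{134}\cdot0.865^{1253}<2^{-128}.$$

*Achievability for $q=8$.* Here $\beta<0.0176$. Take $n=1162$ and $r=49$. The failure probability is below $5.8\cdot10^{-7}$.

Consider the terms $b_n(t)\min\{1,2^{177-3t}\}$, starting from $t=59$. Each step down in $t$ multiplies the term by at most $0.244$, and each step up multiplies it by at most $0.505$. Their sum is therefore at most $2.35\,b_n(59)$. Since $\ln b_n(59)<-89.67$, we get $\ln\delta<-88.8$. ∎

The last statement of Theorem 6 shows that both achievability results also hold against the analog attacker of [MH25]. Among equiprobable quantizers, the achievability bounds of [MH25] favor 2 bits. Table 1 shows that in this scenario, 3 bits with soft decisions need fewer cells than every 4-level HDA.

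The converse entries rely on the independent erasures used for the tables of [MH25]. They are not claimed for holes of fixed size.

## 7 Summary and Outlook

Under condition (9), we have shown that a Gaussian foil needs $\Theta(\lambda/G)$ cells against the digital attacker. Filling the hole with random values and decoding once already forces this number. The sign of each cell, with its magnitude as helper data, suffices to achieve it. For the practical scenario of [MH25], no quantizer or code can reduce our count of 1162 cells by more than 27%.

The constants in Theorem 3 are far apart, and the exact number of cells per security bit remains open. Our constructions also assume that the hole is independent of the helper data. Protection against an attacker who selects the hole after reading the helper data requires a separate analysis.
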